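# A Frank–Wolfe type method with an O(1/N) gap for co-coercive variational inequality problems on compact convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be co-coercive with modulus $\mu$ on a closed convex set $\mathcal X$ onto which one can project. Let $K\subset\mathcal X$ be a compact convex set of diameter $D$, accessible only through linear minimization. For a prescribed $N$, we give a method that uses $N$ values of $f$ and $N+1$ linear minimizations and returns $x\in K$ with
$$\max_{s\in K}f(x)^\top(x-s)\le \frac{60D^2}{\mu N}.$$
Thus the Frank–Wolfe rate of smooth convex minimization holds without a potential function. The best earlier dimension-free rate known to us for this class is $O(1/\sqrt N)$, for a weaker gap. A restarted version needs neither $\mu$ nor $D$. Further linear equality and inequality constraints that admit multipliers are satisfied to any tolerance, without slack variables and with the same order of values of $f$. In high dimension the number of values is optimal among deterministic methods, and the number of linear minimizations is optimal among methods that return convex combinations of oracle answers, both up to constant factors.

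**Keywords.** Variational inequality problems; Co-coercivity; Frank–Wolfe method; Oracle complexity.

**AMS Subject Classification:** 90C33, 90C25, 65K15, 90C60

## 1 Introduction

Given a nonempty closed convex set $S\subset R^n$ and a mapping $f$, the problem VI$(f,S)$ asks for $x^*\in S$ with
$$(x-x^*)^\top f(x^*)\ge 0,\qquad \forall x\in S. \tag{1}$$
It is the standard model of traffic and market equilibria, in which $f$ is usually not a gradient [2]. We study the case where $f$ is known only through its values and is co-coercive on a simple set $\mathcal X\supset S$:
$$(x-x')^\top(f(x)-f(x'))\ge\mu\|f(x)-f(x')\|^2,\qquad\forall x,x'\in\mathcal X. \tag{2}$$

When $S$ is cut out of $\mathcal X$ by linear equalities and inequalities, projecting onto it is expensive. The alternating direction methods of Zhang and Han [3], Zhou, Chen and Han [4] and Sun [1] avoid this projection by using multipliers. Sun's method treats both kinds of constraints under (2), with no slack variables and no line search. It converges, but no rate is given in [1], and its iterates need not lie in $S$.

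In the applications behind [1], linear minimization is much easier than projection. Over a capacitated transportation polytope it is a minimum cost flow problem. Over the uncapacitated flows of a traffic network it is a shortest path problem. We therefore write
$$S=\{x\in K\mid Ax=b,\ Cx\le d\}, \tag{3}$$
where $K\subset\mathcal X$ is a compact convex set over which linear functions can be minimized. The basic case is $K=S$.

If $f$ is the gradient of a smooth convex function, the Frank–Wolfe method [5] reaches accuracy $\varepsilon$ with $O(1/\varepsilon)$ linear minimizations, and this order is optimal [6,7]. Its analysis uses the objective function, and much less is known without one. Hammond [8] conjectured convergence for variational inequalities. Hough [9] proved convergence for monotone mappings, with a gap of order $1/\sqrt N$ on strongly convex sets. Harks [10] obtained last-iterate rates on polytopes, with constants that depend on the instance. Other results assume strong convexity or strong monotonicity [11,12]. On general compact convex sets, Juditsky and Nemirovski [13] and He and Harchaoui [14] obtained $O(1/\varepsilon^2)$ bounds for the weak gap of monotone problems. We know of no better dimension-free bound under (2).

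We show that co-coercivity alone gives the order $O(1/\varepsilon)$. The bound holds for the strong gap, which dominates the weak gap and is the computable stopping test used in traffic assignment. It is attained by the last iterate of a single loop of prescribed length (Theorem 3.1). We then remove the need to know any constants (Theorem 3.2) and treat the side constraints in (3) (Theorem 3.3).

The method evaluates $f$ along an auxiliary sequence, which follows the feasible iterates by primal-dual steps of the type of Condat [15] and Vũ [16]. The main observation is that the residual of these steps and the gap of the Frank–Wolfe steps change by the same inner product, with opposite signs. Averaging the linear costs comes from the primal-dual view of the Frank–Wolfe method [7,17]. Step lengths that shrink towards a fixed horizon were used for the last iterate of subgradient methods in [18,19].

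Section 2 fixes the notation and assumptions. Section 3 contains the algorithms and their analysis, Section 4 gives matching lower bounds, and Section 5 concludes.

## 2 Preliminaries

Vector norms are Euclidean, matrix norms are the induced ones, and $P_{\mathcal X}$ is the projection onto $\mathcal X$, which is nonexpansive. We shall use the following form of the Cauchy–Schwarz inequality:
$$\Big\|\sum_i a_i\Big\|^2\le\sum_i\frac{\|a_i\|^2}{\theta_i}\qquad\text{if }\theta_i>0,\ \sum_i\theta_i=1. \tag{4}$$

The (strong) gap of $x\in K$ is
$$g(x)=\max_{s\in K}f(x)^\top(x-s). \tag{5}$$
It is nonnegative, and it vanishes exactly at the solutions of VI$(f,K)$. By monotonicity it is at least the weak gap $\max_{s\in K}f(s)^\top(x-s)$.

The auxiliary points of our method may leave $\mathcal X$. For $\beta>0$ we extend $\beta f$ to $R^n$ by a multiple of Robinson's normal map [20]:
$$h(p)=\beta f(P_{\mathcal X}[p])+\tfrac12\,(p-P_{\mathcal X}[p]). \tag{6}$$

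**Lemma 2.1.** Let (2) hold and let $0<\beta\le\mu$. Then $h=\beta f$ on $\mathcal X$, and for all $p,p'\in R^n$,
$$\|h(p)-h(p')\|^2+\|(p-p')-(h(p)-h(p'))\|^2\le\|p-p'\|^2. \tag{7}$$

**Proof.** The first assertion is clear. For $x,x'\in\mathcal X$, (2) gives
$$\|x-x'-2\beta(f(x)-f(x'))\|^2\le\|x-x'\|^2-4\beta(\mu-\beta)\|f(x)-f(x')\|^2.$$
Hence $I-2h=(I-2\beta f)\circ P_{\mathcal X}$ is nonexpansive. Expanding the square gives $\|h(p)-h(p')\|^2\le(p-p')^\top(h(p)-h(p'))$, which is equivalent to (7). Q.E.D.

Unless stated otherwise, the following are in force.

**Assumptions.**

- $\mathcal X$ is closed and convex, $P_{\mathcal X}$ can be computed, and $f$ satisfies (2) with $\mu>0$. The choice $\mathcal X=R^n$ is allowed.
- $K\subset\mathcal X$ is compact and convex with diameter $D>0$, and a point $p^0\in K$ is given.
- For each $c\in R^n$, an oracle returns a minimizer $\mathrm{LM}(c)$ of $c^\top s$ over $s\in K$.

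## 3 Algorithm and global convergence rate

We first solve VI$(f,K)$.

**Algorithm 3.1.**

**Step 0.** Choose $\beta>0$ and an integer $N\ge1$. For $k=0,\dots,N$ define
$$m_k=48+\min\{k,N-k\},\qquad t_k=\max_{j\le k}m_j,\qquad \gamma_k=\frac6{m_k},\qquad\alpha_k=\frac{2m_k}{t_k^2}. \tag{8}$$
Put $u^0=\beta f(p^0)$, $x^0=\mathrm{LM}(u^0)$ and $k=0$.

**Step 1.** Update the auxiliary point:
$$p^{k+1}=p^k+u^k-h(p^k). \tag{9}$$

**Step 2.** Update the cost vector and extrapolate it:
$$u^{k+1}=u^k+\gamma_k(x^k-2p^{k+1}+p^k),\qquad c^k=u^k+\frac{u^{k+1}-u^k}{\alpha_k}. \tag{10}$$

**Step 3.** Update the feasible point:
$$s^k=\mathrm{LM}(c^k),\qquad x^{k+1}=(1-\alpha_k)x^k+\alpha_ks^k. \tag{11}$$

**Step 4.** If $k+1=N$, return $x^N$. Otherwise increase $k$ by one and go to Step 1.

We have $0<\alpha_k\le1/24$ and $0<\gamma_k\le1/8$, so every $x^k$ lies in $K$. A run needs at most $N$ values of $f$, at most $N$ projections onto $\mathcal X$, and $N+1$ oracle calls.

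For the analysis, define $p^{N+1}$ by (9) as well, and write $\Delta x^k=x^{k+1}-x^k$ and $\Delta u^k=u^{k+1}-u^k$.

The first lemma concerns Step 3. It includes a convex function $\varphi:R^n\to R$, which is zero for Algorithm 3.1 and will later be a penalty. Put
$$R_c(x)=c^\top x+\varphi(x)-\min_{s\in K}\{c^\top s+\varphi(s)\},\qquad G_k=R_{u^k}(x^k). \tag{12}$$
Note that $G_k\ge0$ whenever $x^k\in K$.

**Lemma 3.1.** Let $c^k$ be given by (10), and suppose that $x^k,x^{k+1}\in K$ and $\xi_k\ge0$ satisfy
$$R_{c^k}(x^{k+1})\le(1-\alpha_k)\big(R_{c^k}(x^k)+\xi_k\big). \tag{13}$$
Then
$$\frac{G_{k+1}}{1-\alpha_k}\le G_k-\frac{(\Delta u^k)^\top\Delta x^k}{\alpha_k}+\xi_k. \tag{14}$$

**Proof.** Drop the index $k$ and mark the index $k+1$ by a plus sign. By (10), $u^+=(1-\alpha)u+\alpha c$. Since $R_c(x)$ is convex in $c$,
$$G^+\le(1-\alpha)R_u(x^+)+\alpha R_c(x^+).$$
Subtracting $(1-\alpha)R_c(x^+)$ from both sides of (13) gives
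$$\alpha R_c(x^+)\le(1-\alpha)\big(R_c(x)-R_c(x^+)+\xi\big).$$
Therefore
$$\frac{G^+}{1-\alpha}\le G+[R_u(x^+)-R_u(x)]-[R_c(x^+)-R_c(x)]+\xi=G-(c-u)^\top\Delta x+\xi.$$
Finally, $c-u=\Delta u/\alpha$. Q.E.D.

The second lemma concerns Steps 1 and 2, and it holds however the points $x^k$ are chosen. For $0\le k\le N$ and $\gamma>0$ let
$$v^k=u^k-h(p^k)=p^{k+1}-p^k,\qquad e^k=x^k-p^{k+1},\qquad E_k(\gamma)=\|v^k\|^2+\gamma\|e^k\|^2.$$

**Lemma 3.2.** Let $0<\beta\le\mu$ and let (9) and (10) hold. Then for $0\le k<N$,
$$E_{k+1}(\gamma_k)\le\Big(1-\frac{\gamma_k}2\Big)E_k(\gamma_k)+2(\Delta u^k)^\top\Delta x^k+2\gamma_k\|\Delta x^k\|^2. \tag{15}$$

**Proof.** We drop the index again, and write $E=E_k(\gamma_k)$, $E^+=E_{k+1}(\gamma_k)$ and $\Delta h=h(p^{k+1})-h(p^k)$. The definitions give
$$\Delta u=\gamma(e-v),\qquad v^+=v+\Delta u-\Delta h,\qquad e^+=e+\Delta x-v^+. \tag{16}$$
By (7), $\|v^+-\Delta u\|^2=\|v-\Delta h\|^2\le\|v\|^2-\|\Delta h\|^2$. That is,
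$$\|v^+\|^2-\|v\|^2\le2\Delta u^\top v^+-\|\Delta u\|^2-\|\Delta h\|^2. \tag{17}$$
Put $w=\Delta x-v^+$. Since $\gamma e=\Delta u+\gamma v$,
$$\gamma\|e^+\|^2-\gamma\|e\|^2=2\gamma e^\top w+\gamma\|w\|^2=2\Delta u^\top w+\gamma\|w+v\|^2-\gamma\|v\|^2. \tag{18}$$
By (16) and (4),
$$\|w+v\|^2=\|\Delta x-\Delta u+\Delta h\|^2\le2\|\Delta x\|^2+3\|\Delta u\|^2+6\|\Delta h\|^2.$$
Adding (17) and (18) and using $\gamma\le1/8$, we obtain
$$E^+-E\le2\Delta u^\top\Delta x+2\gamma\|\Delta x\|^2-\tfrac58\|\Delta u\|^2-\gamma\|v\|^2. \tag{19}$$
Another use of (4) gives
$$\gamma E=\gamma\|v\|^2+\|\Delta u+\gamma v\|^2\le\tfrac54\|\Delta u\|^2+(\gamma+5\gamma^2)\|v\|^2\le2\Big(\tfrac58\|\Delta u\|^2+\gamma\|v\|^2\Big).$$
Inserting this in (19) proves (15). Q.E.D.

**Remark 3.1.** The inner products in (14) and (15) have opposite signs. Their cancellation replaces the descent of an objective function. The two halves of the schedule (8) have different purposes. The first makes $x^k$ nearly optimal for the cost $u^k$. In the second, the weight $\gamma_k/\alpha_k$ that ties $x^k$ to the auxiliary point grows, and this brings $u^k$ close to $\beta f(x^k)$.

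**Lemma 3.3.** Let $0<\beta\le\mu$ and $u^0=\beta f(p^0)$. Let (8)–(10) hold with points $x^k\in K$ that satisfy (13). Suppose that, for some $\hat D\ge 0$,
$$\|x^0-p^0\|\le\hat D,\qquad\|\Delta x^k\|\le\alpha_k\hat D\quad(0\le k<N).$$
Then
$$G_N+\hat D\,\|\beta f(x^N)-u^N\|\le\frac{60\hat D^2}N+\frac1{t_N^2}\Big(48^2G_0+\sum_{k=0}^{N-1}t_k^2\xi_k\Big). \tag{20}$$

**Proof.** For $0\le k\le N$ define
$$V_k=t_k^2\Big[G_k+\Big(1-\frac{\gamma_k}2\Big)\frac{E_k(\gamma_k)}{2\alpha_k}\Big].$$
Divide (15) by $2\alpha_k$, add (14), and multiply by $t_k^2$. Since $t_k^2\gamma_k\alpha_k=12$, this gives
$$t_k^2\Big[\frac{G_{k+1}}{1-\alpha_k}+\frac{E_{k+1}(\gamma_k)}{2\alpha_k}\Big]\le V_k+12\hat D^2+t_k^2\xi_k. \tag{21}$$
We claim that the left side is at least $V_{k+1}$. Write $m=m_k$ and $m'=m_{k+1}$.

*Case 1: $m'=m+1$.* Here $t_k=m$ and $t_{k+1}=m+1$. The left side of (21) equals
$$\frac{m^3}{m-2}G_{k+1}+\frac{m^3}4E_{k+1}(\gamma_k),$$
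while
$$V_{k+1}=(m+1)^2G_{k+1}+\frac{(m+1)^2(m-2)}4E_{k+1}(\gamma_{k+1}).$$
The claim follows from $(m+1)^2(m-2)\le m^3$ and $\gamma_{k+1}\le\gamma_k$.

*Case 2: $m'\in\{m,m-1\}$.* Here $t_{k+1}=t_k$, so the terms in $G_{k+1}$ compare correctly. Moreover, $E_{k+1}(\gamma_{k+1})\le(m/m')E_{k+1}(\gamma_k)$ and $\alpha_k/\alpha_{k+1}=m/m'$. The claim follows from
$$\Big(1-\frac3{m'}\Big)\Big(\frac m{m'}\Big)^2\le\Big(1-\frac3{m'}\Big)\Big(1+\frac1{m'}\Big)^2\le1.$$

At the start, $v^0=0$, $e^0=x^0-p^0$, $\gamma_0=1/8$ and $\alpha_0=1/24$. Hence $V_0\le48^2G_0+3456\hat D^2$. Summing (21) yields
$$V_N\le(12N+3456)\hat D^2+48^2G_0+\sum_{k=0}^{N-1}t_k^2\xi_k. \tag{22}$$

Now put $T=t_N$ and $\rho=\|\beta f(x^N)-u^N\|$. Since $x^N\in\mathcal X$,
$$\beta f(x^N)-u^N=\big[h(x^N)-h(p^{N+1})\big]-\big[v^N-(h(p^{N+1})-h(p^N))\big].$$
By (7), $\rho\le\|e^N\|+\|v^N\|$, and so $\rho^2\le9E_N(1/8)$ by (4). As $\gamma_N=1/8$ and $\alpha_N=96/T^2$,
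$$\frac{V_N}{T^2}=G_N+\frac{5T^2}{1024}E_N(1/8)\ge G_N+\frac{5T^2}{9216}\rho^2\ge G_N+\hat D\rho-\frac{461\hat D^2}{T^2}. \tag{23}$$
The last step uses $a\rho^2\ge\hat D\rho-\hat D^2/(4a)$ for $a>0$. Finally, $T\ge(N+95)/2$, so
$$\frac{12N+3456+461}{T^2}\le\frac{48(N+327)}{(N+95)^2}\le\frac{60}N.$$
The second inequality is equivalent to $N^2-358N+45125\ge0$, which holds because $179^2<45125$. Together with (22) and (23), this proves (20). Q.E.D.

We can now prove the main result.

**Theorem 3.1.** Let the Assumptions hold and let $0<\beta\le\mu$. For every $N\ge1$, the output $x^N\in K$ of Algorithm 3.1 satisfies
$$g(x^N)\le\frac{60\hat D^2}{\beta N}\le\frac{60D^2}{\beta N}, \tag{24}$$
where $\hat D$ is the diameter of $\{p^0,x^0,s^0,\dots,s^N\}$ and $s^N=\mathrm{LM}(f(x^N))$.

**Proof.** Take $\varphi=0$. Then $G_0=0$ by the choice of $x^0$. The function $R_{c^k}$ is affine and vanishes at $s^k$, so (13) holds with $\xi_k=0$. Each $x^k$ is a convex combination of the listed points, and hence $\|s^k-x^k\|\le\hat D$ for $0\le k\le N$. Lemma 3.3 therefore applies and gives
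$$\beta g(x^N)=(u^N)^\top(x^N-s^N)+(\beta f(x^N)-u^N)^\top(x^N-s^N)\le G_N+\hat D\|\beta f(x^N)-u^N\|\le\frac{60\hat D^2}N.$$
Q.E.D.

**Remark 3.2.** An oracle can always be chosen to return extreme points. So, in any dimension, some convex combination of at most $1+\lceil60D^2/(\mu\varepsilon)\rceil$ extreme points of $K$ has gap at most $\varepsilon$.

The modulus of a mapping given only by its values is seldom known. Since $g(x^N)$ and $\hat D$ can both be computed, restarts remove the need for it.

**Theorem 3.2.** Under the Assumptions, for every $\varepsilon>0$ a point $x\in K$ with $g(x)\le\varepsilon$ can be found without knowledge of $\mu$ or $D$. The number of values of $f$ and the number of oracle calls are each at most $2+488D^2/(\mu\varepsilon)$.

**Proof.** Compute $\bar x=\mathrm{LM}(f(p^0))$ and $\bar s=\mathrm{LM}(f(\bar x))$, and stop if $g(\bar x)\le\varepsilon$. Otherwise let $D_0$ be the diameter of $\{p^0,\bar x,\bar s\}$. Since $f(p^0)^\top(\bar x-\bar s)\le0$ and $f$ is $(1/\mu)$-Lipschitz,
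$$\varepsilon<g(\bar x)\le(f(\bar x)-f(p^0))^\top(\bar x-\bar s)\le D_0^2/\mu. \tag{25}$$
At stage $j=0,1,\dots$, run Algorithm 3.1 with
$$N_j=120\cdot2^j,\qquad\beta_j=\frac{D_j^2}{2^j\varepsilon}.$$
Stop if the output has gap at most $\varepsilon$. Otherwise put $D_{j+1}=\max\{D_j,\hat D_j\}$, where $\hat D_j$ is the diameter defined in Theorem 3.1 for this run. Note that $D_j\le D$ for all $j$.

By (24), stage $j$ succeeds if $\beta_j\le\mu$ and $\hat D_j^2\le2D_j^2$. We show by induction that $\beta_j>\mu/2$ at every stage that is started. For $j=0$ this follows from (25). If stage $j$ fails, there are two possibilities. Either $\beta_j>\mu$, and then $\beta_{j+1}\ge\beta_j/2>\mu/2$. Or $\hat D_j^2>2D_j^2$, and then $\beta_{j+1}>\beta_j>\mu/2$.

Thus every stage that is started has $2^j<2D^2/(\mu\varepsilon)$, and the procedure stops. Including its test, stage $j$ uses at most $N_j+2\le122\cdot2^j$ calls of each kind. Summing over $j$ gives the bound. Q.E.D.

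Regularization turns Theorem 3.1 into a bound on the strong gap for all monotone Lipschitz mappings.

**Corollary 3.1.** In the Assumptions, replace (2) by the condition that $f$ is monotone and $L$-Lipschitz on $\mathcal X$. Let $0<\varepsilon\le LD^2/2$ and $\eta=2\varepsilon/D^2$. Apply Algorithm 3.1 to $f_\eta(x)=f(x)+\eta(x-p^0)$ with $\beta=\eta/(2L^2)$ and $N\ge120L^2D^4/\varepsilon^2$. Then the gap (5) of $f$ satisfies $g(x^N)\le\varepsilon$.

**Proof.** For $x,x'\in\mathcal X$ put $a=x-x'$ and $q=f(x)-f(x')$. Since $\eta\le L$ and $a^\top q\ge0$,
$$\|q+\eta a\|^2\le2L^2\|a\|^2+2\eta\, a^\top q\le\frac{2L^2}\eta\,a^\top(q+\eta a).$$
So $f_\eta$ is co-coercive with modulus $\beta$, and by (24) its gap at $x=x^N$ is at most $\varepsilon/2$. For $s\in K$ it follows that
$$f(x)^\top(x-s)\le\frac\varepsilon2+\eta(x-p^0)^\top(s-x)\le\frac\varepsilon2+\frac\eta4\|s-p^0\|^2\le\varepsilon.$$
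Q.E.D.

We turn to the set (3), whose side constraints are not seen by the oracle. Let
$$B=\begin{pmatrix}A\\C\end{pmatrix}\ne0,\qquad r(x)=\begin{pmatrix}Ax-b\\\max\{Cx-d,0\}\end{pmatrix}.$$
As in [1], we assume that multipliers exist. That is, there are $x^*\in S$, $y^*$ and $z^*\ge0$ with
$$(z^*)^\top(Cx^*-d)=0,\qquad(x-x^*)^\top\big(f(x^*)-A^\top y^*+C^\top z^*\big)\ge0\quad\forall x\in K. \tag{26}$$
Put $\Lambda=\|(y^*,z^*)\|$.

We use a quadratic penalty, as was done for convex minimization in [22], and several oracle calls per value of $f$, in the spirit of sliding [23]. For $\sigma>0$ let
$$\varphi(x)=\tfrac12\beta\sigma\|r(x)\|^2.$$
This function is convex, and its gradient $\beta\sigma B^\top r(x)$ is Lipschitz with constant $\ell=\beta\sigma\|B\|^2$. An *inner step* with cost $c$ and length $\theta\in(0,1]$ maps $x\in K$ to
$$x'=(1-\theta)x+\theta\,\mathrm{LM}(c+\nabla\varphi(x)).$$

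**Algorithm 3.2.** Choose $\sigma>0$ and an integer $J\ge1$, and run Algorithm 3.1 with two changes.

**Step 0′.** Obtain $x^0$ from $p^0$ by $J$ inner steps with cost $u^0$ and lengths $2/(i+2)$, $i=0,\dots,J-1$.

**Step 3′.** Obtain $x^{k+1}$ from $x^k$ by $J$ inner steps with cost $c^k$ and length $\theta_k=1-(1-\alpha_k)^{1/J}$.

**Theorem 3.3.** Let the Assumptions and (26) hold, and let $\varepsilon,\delta>0$. Run Algorithm 3.2 with
$$\beta=\mu,\qquad\sigma=\frac{2\varepsilon}{\delta^2},\qquad N=\Big\lceil\frac{120D^2}{\mu\varepsilon}\Big\rceil,\qquad J=\Big\lceil\frac{240\|B\|^2D^2}{\delta^2N}\Big\rceil.$$
Then the output $x=x^N\in K$ satisfies
$$\max_{s\in S}f(x)^\top(x-s)\le\varepsilon,\qquad\|r(x)\|\le\delta+\frac{\Lambda\delta^2}\varepsilon.$$
In particular, $\|r(x)\|\le2\delta$ if $\Lambda\delta\le\varepsilon$. The run uses at most $N$ values of $f$ and at most $N+1+480\|B\|^2D^2/\delta^2$ oracle calls, with one product by $B$ and one by $B^\top$ per call.

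**Proof.** Consider an inner step from $x$ with oracle answer $s$. Convexity gives $(c+\nabla\varphi(x))^\top(s-x)\le-R_c(x)$. The Lipschitz continuity of $\nabla\varphi$ then gives the usual Frank–Wolfe estimate
$$R_c(x')\le(1-\theta)R_c(x)+\tfrac12\ell\theta^2D^2. \tag{27}$$
In Step 0′, induction on (27) shows that $R_{u^0}\le2\ell D^2/(i+2)$ after $i\ge1$ steps. Hence $G_0\le2\ell D^2/J$.

In Step 3′ we have $x^{k+1}\in(1-\alpha_k)x^k+\alpha_kK$, so $\|\Delta x^k\|\le\alpha_kD$. Also
$$J\theta_k\le-\ln(1-\alpha_k)\le\frac{\alpha_k}{1-\alpha_k}.$$
Applying (27) $J$ times therefore gives (13) with
$$\xi_k=\frac{\ell D^2\alpha_k^2}{2J(1-\alpha_k)^3}.$$
Since $t_k\alpha_k\le2$ and $\alpha_k\le1/24$, we have $t_k^2\xi_k\le5\ell D^2/(2J)$. Moreover, $t_N^2\ge(N+95)^2/4\ge\max\{95N,N^2/4\}$. The last term of (20) is thus at most
$$\Big(\frac{4608}{95}+10\Big)\frac{\ell D^2}{JN}\le\frac{60\ell D^2}{JN}.$$

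For $s\in S$ we have $\varphi(s)=0$, so $(u^N)^\top(x-s)+\varphi(x)\le G_N$. Lemma 3.3 with $\hat D=D$, divided by $\beta$, now yields
$$f(x)^\top(x-s)+\frac\varepsilon{\delta^2}\|r(x)\|^2\le\frac{60D^2}{\mu N}+\frac{60\sigma\|B\|^2D^2}{JN}\le\varepsilon,\qquad\forall s\in S. \tag{28}$$
This proves the first estimate. By monotonicity and (26),
$$f(x)^\top(x-x^*)\ge f(x^*)^\top(x-x^*)\ge(y^*)^\top(Ax-b)-(z^*)^\top(Cx-d)\ge-\Lambda\|r(x)\|.$$
Taking $s=x^*$ in (28) gives $\|r(x)\|^2\le\delta^2+(\Lambda\delta^2/\varepsilon)\|r(x)\|$, which implies the second estimate. The number of oracle calls is $(N+1)J$, and its bound follows from $N+1\le2N$. Q.E.D.

## 4 Worst-case examples

The following examples show that the orders in Section 3 cannot be improved when the dimension is unrestricted. They adapt standard constructions, namely the sparsity argument of [6,7] and the shift operator with a resisting oracle (see [24]). We report no numerical experiments.

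Call a method a *hull method* if it returns a convex combination of $p^0$ and its oracle answers. All methods of Section 3 are of this kind. For VI$(f,K)$ the property is forced on any deterministic method that learns $K$ only from $p^0$, an upper bound on the diameter and the oracle, and that always returns a point of $K$. Indeed, $K$ can be replaced by that convex hull without changing any answer.

Below, $\Sigma_n(a)=\{x\in R^n_+\mid\sum_ix_i=a\}$. On this simplex we take $p^0$ and all oracle answers to be vertices. After $N$ calls, the output of a hull method has at most $N+1$ nonzero entries, and so
$$\|x\|^2\ge\frac{a^2}{N+1}. \tag{29}$$

**Example 4.1 (oracle calls).** Let $n=2N+2$, $K=\Sigma_n(D/\sqrt2)$ and $f(x)=x/\mu$. Some vertex of $K$ is orthogonal to the output. By (29), every hull method with $N$ oracle calls has
$$g(x)\ge\frac{\|x\|^2}\mu\ge\frac{D^2}{2\mu(N+1)},$$
however many values of $f$ it uses.

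**Example 4.2 (values of $f$).** Let $n=2N+2$ and $\mathcal X=R^n$. Let $K$ be the ball of radius $D/2$ about $p^0=0$, known completely to the method. Put $a=D/(4\sqrt{N+1})$, and for orthonormal vectors $q_1,\dots,q_{N+1}$ define
$$U(x)=aq_1+\sum_{i=1}^N(q_i^\top x)\,q_{i+1},\qquad f(x)=\frac{x-U(x)}{2\mu}.$$
The map $U$ is nonexpansive, so $f$ satisfies (2). The point $x^*=a\sum_{i=1}^{N+1}q_i$ satisfies $f(x^*)=0$ and $2x^*\in K$.

Let a deterministic method evaluate $f$ at $w_1,\dots,w_N$ and return $x=w_{N+1}\in K$. Once $w_j$ is determined, choose $q_j$ orthogonal to $w_1,\dots,w_j$ and to $q_1,\dots,q_{j-1}$. Then $f(w_j)$ involves only $q_1,\dots,q_j$, so the later choices are consistent with the earlier answers. At the output,
$$f(x)^\top x^*=\frac a{2\mu}\,(q_{N+1}^\top x-a)=-\frac{a^2}{2\mu}.$$
Monotonicity gives $f(x)^\top(x-x^*)\ge0$, and therefore
$$g(x)\ge f(x)^\top(x-2x^*)\ge\frac{a^2}{2\mu}=\frac{D^2}{32\mu(N+1)}.$$

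**Example 4.3 (side constraints).** Take $K$ as in Example 4.1, $f=0$ and $A=I$, with $b$ the barycenter of $K$ and no inequalities. Then (26) holds with $\Lambda=0$. By (29), every hull method with $N$ oracle calls has
$$\|r(x)\|^2=\|x\|^2-\frac{D^2}{2n}\ge\frac{\|B\|^2D^2}{4(N+1)}.$$
So the term $\|B\|^2D^2/\delta^2$ in Theorem 3.3 is necessary for hull methods.

**Example 4.4 (no co-coercivity).** Let $n=4N+4$. Let $K$ be the product of $\Sigma_n(D/2)$ and the ball of radius $D/3$ about the origin of $R^n$; its diameter is at most $D$. The mapping $f(x,z)=L(z,-x)$ is monotone and $L$-Lipschitz. Let $(x,z)$ be the output of a hull method after $N$ calls. In (5), take the point whose first block is the barycenter of the simplex and whose second block is $Dx/(3\|x\|)$. With (29), this gives
$$g(x,z)\ge\frac{LD}3\Big(\|x\|-\frac D{2\sqrt n}\Big)\ge\frac{LD^2}{12\sqrt{N+1}}.$$
Hence the number of oracle calls in Corollary 3.1 has the optimal order among hull methods. In particular, Theorem 3.1 has no analogue with rate $1/N$ for hull methods on mappings that are only monotone and Lipschitz.

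## 5 Conclusions

Under the Assumptions, a co-coercive variational inequality can be solved to strong gap $\varepsilon$ with $O(1+D^2/(\mu\varepsilon))$ linear minimizations and values of $f$, without a line search or knowledge of the constants. Examples 4.1 and 4.2 show that, in high dimension, the first count has the optimal order among hull methods and the second among deterministic methods. Co-coercivity, without any potential function, is therefore enough for the Frank–Wolfe rate.

The method may evaluate $f$ at points of $\mathcal X$ outside $K$, and the bound (24) concerns the end of a run of prescribed length. We do not know whether the same rate is possible with evaluations in $K$ only, or at every iterate of a schedule that has no horizon or restarts.

## References

[1] M. Sun, A new alternating direction method for co-coercive variational inequality problems with linear equality and inequality constraints. *Advanced Modeling and Optimization*, **12(2)** (2010).

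[2] F. Facchinei, J.S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, New York, 2003.

[3] W.X. Zhang, D.R. Han, A new alternating direction method for co-coercive variational inequality problems. *Computers and Mathematics with Applications*, **57** (2009), 1168–1178.

[4] Z. Zhou, A. Chen, D.R. Han, An extended alternating direction method for variational inequality problems with linear equality and inequality constraints. *Applied Mathematics and Computation*, **184** (2007), 769–782.

[5] M. Frank, P. Wolfe, An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, **3** (1956), 95–110.

[6] M. Jaggi, Revisiting Frank–Wolfe: projection-free sparse convex optimization. *Proceedings of ICML*, 2013.

[7] G. Lan, The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550, 2013.

[8] J.H. Hammond, *Solving Asymmetric Variational Inequality Problems and Systems of Equations with Generalized Nonlinear Programming Algorithms*. PhD thesis, MIT, 1984.

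[9] M. Hough, Convergence of the Frank–Wolfe algorithm for monotone variational inequalities. arXiv:2603.12104, 2026.

[10] T. Harks, Last-iterate convergence of Frank–Wolfe for nonlinear variational inequalities on polytopes. arXiv:2610.17127, 2026.

[11] G. Gidel, T. Jebara, S. Lacoste-Julien, Frank–Wolfe algorithms for saddle point problems. *Proceedings of AISTATS*, 2017.

[12] R. Rahimi Baghbadorani, P. Mohajerin Esfahani, S. Grammatico, A Frank–Wolfe algorithm for strongly monotone variational inequalities. Preprint, 2025.

[13] A. Juditsky, A. Nemirovski, Solving variational inequalities with monotone operators on domains given by linear minimization oracles. *Mathematical Programming*, **156** (2016), 221–256.

[14] N. He, Z. Harchaoui, Semi-proximal mirror-prox for nonsmooth composite minimization. *Advances in Neural Information Processing Systems*, **28** (2015).

[15] L. Condat, A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms. *Journal of Optimization Theory and Applications*, **158** (2013), 460–479.

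[16] B.C. Vũ, A splitting algorithm for dual monotone inclusions involving cocoercive operators. *Advances in Computational Mathematics*, **38** (2013), 667–681.

[17] F. Bach, Duality between subgradient and conditional gradient methods. *SIAM Journal on Optimization*, **25** (2015), 115–129.

[18] P. Jain, D. Nagaraj, P. Netrapalli, Making the last iterate of SGD information theoretically optimal. *Proceedings of COLT*, 2019.

[19] M. Zamani, F. Glineur, Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.

[20] S.M. Robinson, Normal maps induced by linear transformations. *Mathematics of Operations Research*, **17** (1992), 691–714.

[21] R.S. Burachik, C. Sagastizábal, B.F. Svaiter, ε-enlargements of maximal monotone operators: theory and applications. In *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, Kluwer, 1999, 25–43. (For the exact step (11), Lemma 3.1 is a form of the transportation formula studied there.)

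[22] A. Yurtsever, O. Fercoq, F. Locatello, V. Cevher, A conditional gradient framework for composite convex minimization with applications to semidefinite programming. *Proceedings of ICML*, 2018.

[23] G. Lan, Y. Zhou, Conditional gradient sliding for convex optimization. *SIAM Journal on Optimization*, **26** (2016), 1379–1409.

[24] J. Park, E.K. Ryu, Exact optimal accelerated complexity for fixed-point iterations. *Proceedings of ICML*, 2022.
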